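# Small-Noise Limits of the Information Bottleneck Trade-off for Normalizing Flows with Manifold-Valued Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The IB-INN of Ardizzone et al. trains an invertible network and a unit-covariance Gaussian latent model with the Information Bottleneck objective. A parameter $\beta$ weighs prediction against density estimation. We ask how accurate this model can be for labels such as angles, directions and rotations, when the network may be any diffeomorphism. We assume that the labels are uniform on a closed Riemannian manifold and carry isotropic Gaussian noise of size $s\to0$. Errors are measured in KL divergence.

Firstly, every model with density error $o(s)$ has posterior error at least $(\mathcal B/4-o(1))s^2$. Here $\mathcal B>0$ is the least bending energy of an isometric immersion of the label manifold into latent space. Secondly, this constant is optimal for spheres, square tori and $SO(3)$ from an explicit latent dimension on, and for every manifold in the limit of large dimension. In these cases, varying $\beta$ in the range $1\lesssim\beta\ll1/s$ has no leading-order effect on the posterior error. For rotations that error is $9s^2/8$ nats, and the rescaled optimal means converge to a copy of the rotation matrices. Thirdly, on the circle this range is sharp up to a logarithmic factor: a density error of $O(s\log^{3/2}(1/s))$ buys a posterior error below any fixed power of $s$.

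## 1 Introduction

The Information Bottleneck (IB) of Tishby et al. (2000) rates a representation $Z$ of an input $X$, used to predict a label $Y$, by
$$\mathcal L_{\rm IB}=I(X,Z)-\beta\,I(Y,Z).$$
Ardizzone et al. (2020) turned this into a loss for invertible neural networks (INNs). Their IB-INN sets $Z=g(X)$ and models $Z$ given $Y=y$ as $\mathcal N(\mu(y),\mathbb I)$. Each mutual information is replaced by a model-based *cross-information*, which is exact if the model densities are correct. They work with class labels, remark that the results generalize beyond this case, and find experimentally that $\beta$ moves the model gradually from density estimation towards prediction.

We study how far such a model can be improved by a better network or a better choice of $\beta$. Let $D_X$ be the KL error of its density and $D_Y$ the KL error of its posterior. Two unrestricted, separate models could make both errors zero. The IB-INN must obtain both from one map.

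We take the labels to be uniform on a closed manifold $M$, with isotropic Gaussian noise of small size $s$. This setting favours the IB-INN, because it resembles a Gaussian location model in every small neighbourhood. It also covers class labels that are sufficiently fine bins of $M$. Our contributions are as follows.

- **A lower bound.** If $D_X=o(s)$, then $D_Y\ge(\mathcal B_d/4-o(1))s^2$, where $\mathcal B_d$ is the least bending energy of $M$ in the latent space $\mathbb R^d$. This holds for every architecture and all measurable means.
- **A matching construction.** The constant is attained with $D_X=o(s^2)$ for the standard label spaces in Table 1. For general $M$ it is optimal in the limit $d\to\infty$.
- **The point where $\beta$ starts to matter.** Minimizers of the loss obey the lower bound whenever $1\lesssim\beta\ll1/s$. On the circle they break it once $\beta\gg\log^{3/2}(1/s)/s$.

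## 2 Related Work

**Flows as generative predictors:** Flows with Gaussian class components are used by Izmailov et al. (2020), Ardizzone et al. (2020) and Mackowiak et al. (2021). Fetaya et al. (2020) observed that good likelihood and good accuracy are hard to obtain together. Theisen et al. (2021) exploit the invariance of the Bayes error under invertible maps. Our lower bound starts from the corresponding invariance of likelihood ratios.

**Normalizing transformations:** Holland (1973) showed that multivariate variance-stabilizing transformations need not exist. Efron (1982) studied how close a scalar family can be brought to a normal location family. Clingman et al. (2015) used Nash's theorem to realize any metric as the Fisher metric of a Gaussian location family, which is the first-order idea behind our construction. The fact that curvature makes the observed information fluctuate is due to Efron (1975) and Efron and Hinkley (1978). It explains the constant $1/4$ for a fixed smooth family. We know of no earlier lower bound over all transformations and all mean functions, and of no earlier analysis of the trade-off between the two errors in this setting.

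**Bending energies:** Our argument follows the plan of compactness, lower bound and recovery used for thin elastic bodies (Friesecke et al., 2002; Lewicka and Pakzad, 2011; Kupferman and Solomon, 2014). The closest work in machine learning is by Braunsmann et al. (2022). They prove variational convergence of an autoencoder regularizer built from first and second differences. These energies all penalize geometric distortion explicitly. The IB-INN loss has no such term, so we have to extract control of the differences from the two KL divergences.

**Rotation representations:** Zhou et al. (2019) argue for continuous representations of rotations. Levinson et al. (2020) argue for the nine-dimensional one. We show that the latter is selected by the IB-INN loss.

## 3 Method

Let $M$ be a closed connected smooth Riemannian manifold of dimension $k\ge1$. Integrals over $M$ use the normalized volume. Let $\iota$ be half the injectivity radius, and let $\gamma$ be the standard Gaussian measure on a tangent space. The dimension $d>k$ is fixed as $s\to0$. All proofs are in the appendix.

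**Assumption 1 (data).** The network input $X\in\mathbb R^d$ has a positive smooth density, as it does after Gaussian dequantization. For some Borel map $F$, the clean label $V=F(X)$ is uniform on $M$. The observed label is $Y=\exp_V(sH)$. Given $X$, the vector $H$ has law $\gamma$ on $T_VM$, conditioned on $|H|<\iota/s$.

Thus $s$ measures label noise and is unrelated to the dequantization noise. We write $\kappa_s(v,y)$ for the density of $Y$ given $V=v$.

**Assumption 2 (model).** An IB-INN consists of a $C^1$ diffeomorphism $g$ of $\mathbb R^d$ and a Borel map $\mu:M\to\mathbb R^d$. Both may depend on $s$. With $Z=g(X)$, the model densities are
$$\phi_y(z)=\mathcal N(z;\mu(y),\mathbb I),\qquad q(z)=\int\phi_y(z)\,dy,\qquad q(y|z)=\frac{\phi_y(z)}{q(z)}.$$

The two errors are
$$D_X=\mathrm{KL}(p_Z\,\|\,q),\qquad D_Y=\mathbb E\,\mathrm{KL}\big(\kappa_s(V,\cdot)\,\|\,q(\cdot|Z)\big).\tag{1}$$
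By a change of variables, $D_X$ is also the KL error of the modelled input density. These two quantities are the gaps between the cross-informations of Ardizzone et al. and the true mutual informations. Up to a model-independent constant, their population loss is $D_X+\beta D_Y$.

Let $\mathcal I_d$ be the set of $u\in W^{2,2}(M,\mathbb R^d)$ whose differential is isometric almost everywhere. The bending energy and its infimum are
$$\mathcal B(u)=\int|\nabla^2u|^2,\qquad \mathcal B_d=\inf_{u\in\mathcal I_d}\mathcal B(u),$$
with $\inf\emptyset=\infty$. If $\lambda_1$ is the first positive eigenvalue of $-\Delta$, then
$$k\,\mathcal B(u)\ge\int|\Delta u|^2\ge\lambda_1\int|du|^2=k\lambda_1 .\tag{2}$$
So $\mathcal B_d$ is non-increasing in $d$ and is always at least $\lambda_1$.

### 3.1 A Lower Bound for the I(Y,Z)-Term

We call $u_s=s(\mu-\int\mu)$ the *rescaled means*.

**Proposition 1.** *Under Assumptions 1 and 2, every sequence of IB-INNs with $s\to0$ and $D_X=o(s)$ satisfies*
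$$\liminf D_Y/s^2\ \ge\ \mathcal B_d/4 .$$
*More precisely, if also $D_Y=O(s^2)$, then a subsequence of $u_s$ converges in $L^2$ to some $u\in\mathcal I_d$. Along any such subsequence, $\liminf D_Y/s^2\ge\mathcal B(u)/4$.*

For intuition, suppose that $\mu=u/s$ for a smooth isometric embedding $u$. To fit the density, the latent points must spread around $\mu(M)$, with a standard Gaussian normal component $N$. The posterior at such a point has precision about $s^{-2}(\mathbb I-s\langle N,\nabla^2u\rangle)$. It is therefore overconfident on the outside of a bend and underconfident on the inside. The average KL error is $s^2|\nabla^2u|^2/4$.

The proof has to show that nothing is gained from discontinuous or oscillating means, or from a density error much larger than $s^2$.

### 3.2 Attaining the Bound

**Proposition 2.** *Under Assumption 1, let $u\in\mathcal I_d$, and suppose that some of its coordinates form a smooth embedding of $M$. Then there are IB-INNs with smooth $g$ and $\mu$ such that*
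$$D_X=o(s^2),\qquad D_Y=\big(\mathcal B(u)/4+o(1)\big)s^2 .$$

In particular, this applies to every smooth isometric embedding.

### 3.3 The IB-INN Loss and the Role of β

Let $\mathcal G(s,\beta)=\inf_{g,\mu}(D_X+\beta D_Y)$. By Nash (1956), $M$ has a smooth isometric embedding into some $\mathbb R^n$.

**Proposition 3.** *Under Assumptions 1 and 2, let $d\ge2n$. Let $\beta=\beta(s)$ be bounded away from zero, with $\beta s\to0$. Then*
$$\frac{\mathcal B_d}{4}\le\liminf_{s\to0}\frac{\mathcal G(s,\beta)}{\beta s^2}\le\limsup_{s\to0}\frac{\mathcal G(s,\beta)}{\beta s^2}\le\frac{\mathcal B_{d-n}}{4}.$$
*Both bounds are finite and positive, and they have the same limit as $d\to\infty$.*

This range contains conditional maximum likelihood ($\beta=1$) and every other fixed $\beta>0$. On the circle, the behaviour changes just beyond it.

**Proposition 4.** *Under Assumption 1, let $M=\mathbb R/2\pi\mathbb Z$ and $d\ge2$. For every fixed $\alpha\ge1$ there are IB-INNs with*
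$$D_X=O\big(s\log^{3/2}(1/s)\big),\qquad D_Y=O(s^\alpha).$$
*Consequently $\mathcal G(s,\beta)=o(\beta s^2)$ whenever $\beta s/\log^{3/2}(1/s)\to\infty$.*

Here the means lie on a square. Along its sides the model is almost exact. Near a corner, a single line of latent points has almost exact posteriors, and we pay in density to concentrate the data on that line. For general $M$, the conditions $D_X=o(s)$ and $\beta=o(1/s)$ can therefore be relaxed by at most a logarithmic factor.

## 4 Examples

### 4.1 Directions, angles and rotations

| Label space | Code $u_0(y)$ | $d_0$ | $\lambda_1$ | Scalar curvature | $\mathcal B(u_0)$ |
|---|---|---|---|---|---|
| Unit sphere $S^k$ | $y$ | $k+1$ | $k$ | $k(k-1)$ | $k$ |
| Torus $(\mathbb R/2\pi\mathbb Z)^k$ | $(\cos y_i,\sin y_i)_{i\le k}$ | $2k$ | $1$ | $0$ | $k$ |
| $SO(3)$, with rotation angle as distance | the matrix $y/\sqrt2$ | $9$ | $2$ | $3/2$ | $9/2$ |

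*Table 1: Label spaces for which the optimum is explicit. The code $u_0$ takes values in $\mathbb R^{d_0}$.*

**Proposition 5.** *Under Assumptions 1 and 2, let $M$ be a space in Table 1, let $d\ge d_0$, and let $\beta$ be as in Proposition 3. Then*
$$\mathcal G(s,\beta)=\big(\mathcal B(u_0)/4+o(1)\big)\beta s^2 .$$
*Models with $D_X+\beta D_Y=(1+o(1))\mathcal G(s,\beta)$ have $D_Y=(\mathcal B(u_0)/4+o(1))s^2$. They also satisfy $\|u_s-O_su_0\|_2\to0$ for suitable linear isometries $O_s:\mathbb R^{d_0}\to\mathbb R^d$.*

For rotations, the optimal posterior error is thus $(9/8+o(1))s^2$. Means confined to an affine subspace of dimension at most eight cannot attain the optimal constant.

### 4.2 Finitely many classes

Partition $M$ into finitely many cells of positive volume, and let the class label $Y'$ be the cell containing $Y$. An IB-INN for $Y'$, with the finite Gaussian mixture of Ardizzone et al., is an IB-INN for $Y$ whose means are constant on cells. The two have the same $D_X$. Their values of $D_Y$ differ by $I(X,Y)-I(X,Y')$.

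For fixed $s$, this difference tends to zero with the largest cell diameter, by data processing and lower semicontinuity of mutual information. Our constructions have continuous means and $\mathbb E|Z|^2<\infty$. Replacing the means by fine step functions therefore changes their errors arbitrarily little. Hence Propositions 1–5 also hold for class labels, with piecewise constant means, if the cells are small enough depending on $s$.

## 5 Conclusions

For uniform manifold-valued labels with small isotropic noise, an IB-INN with density error $o(s)$ has a posterior error set by the bending energy of the label space. Neither a larger network nor a larger fixed $\beta$ removes it. For angles, it can be removed at a density cost of order $s$, up to logarithms.

The results concern the population loss as $s\to0$, and the constructions use general diffeomorphisms with no bound on network size. We leave open the exact constant for general $M$ at a fixed $d$. We also leave open whether the lower bound persists beyond $\beta\approx1/s$ on intrinsically curved spaces such as $SO(3)$.

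# Appendix

## A Proofs and Derivations

### A.1 Consequences of the assumptions

By Liouville's theorem, the geodesic flow $\varphi_t$ preserves every measure $dv\,f(|h|)\,dh$ on $TM$. So does the map $h\mapsto-h$. Hence $(V,Y)$ is exchangeable, $Y$ is uniform, and $\kappa_s$ is symmetric. For $\operatorname{dist}(v,y)<\iota$,
$$\kappa_s(v,y)\propto \frac{e^{-\operatorname{dist}(v,y)^2/2s^2}}{J(v,y)},\qquad J(v,\exp_vx)=1-\tfrac16\operatorname{Ric}(x,x)+O(|x|^3).\tag{3}$$
For bounded $t,h\in T_wM$ we have $\operatorname{dist}(\exp_wst,\exp_wsh)^2=s^2|t-h|^2+O(s^4)$. With $v=\exp_wst$, this gives
$$\log\frac{\kappa_s(v,\exp_wsh)}{\kappa_s(v,w)}=\langle t,h\rangle-\tfrac12|h|^2+O(s^2),\tag{4}$$
uniformly in $w$.

For $u\in\mathcal I_d$, differentiating the isometry condition shows that $\nabla^2u$ is normal to the range of $du$. The integrated Bochner formula gives
$$\int|\Delta u|^2=\mathcal B(u)+\bar S,\tag{5}$$
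where $\bar S$ is the mean scalar curvature.

### A.2 The lower bound

Write $v(z)=F(g^{-1}(z))$. The density of $Z$ given $Y=y$ is $p_y(z)=p_Z(z)\kappa_s(v(z),y)$. Put
$$\Phi(x)=e^x-1-x\ \ge\ \tfrac13\min(x^2,1),\qquad \ell_y(z)=\log\frac{q(y|z)}{\kappa_s(v(z),y)}.$$
We use two local errors,
$$K(y)=\mathrm{KL}(p_y\|\phi_y),\qquad R(y)=\int\Phi(\ell_y)\,p_y\,dz .$$
For every $z$,
$$\int\Phi(\ell_y(z))\,\kappa_s(v(z),y)\,dy\le\mathrm{KL}\big(\kappa_s(v(z),\cdot)\,\|\,q(\cdot|z)\big).\tag{6}$$
Thus $\int R\le D_Y$. The chain rule gives $\int K=D_X+D_Y$.

For a base point $w\in M$, set
$$\zeta=z-\mu(w),\qquad t=\exp_w^{-1}(v(z))/s,\qquad a_\pm=\mu(\exp_w(\pm sh))-\mu(w).$$
Under $p_w$, the vector $t$ has the truncated Gaussian law of Assumption 1. For bounded $t$ and $h$, Eq. (4) gives
$$\ell_{\exp_w(\pm sh)}(z)-\ell_w(z)=\langle\zeta,a_\pm\rangle-\tfrac12|a_\pm|^2\mp\langle t,h\rangle+\tfrac12|h|^2+O(s^2).\tag{7}$$
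The remainder is uniform over all models. Three lemmas prepare the proof.

**Lemma 1.** *Fix $L\ge1$. For $|h|\le L$, let $\bar K$ and $\bar R$ be the sums of $K$ and $R$ over the three points $w,\exp_w(\pm sh)$, and put $\varepsilon^2=s^2+\bar R$. There are $c,C>0$, depending only on $M$ and $L$, such that for small $s$:*

*(a) $|a_\pm|^2\le C(1+\bar K)$.*

*(b) If $\bar K+\varepsilon^2\le c$, then $\;|a_++a_-|+\big||a_+|^2+|a_-|^2-2|h|^2\big|\le C\varepsilon$.*

The right side of (b) does not contain $\bar K$. This is why $D_X$ may be much larger than $D_Y$.

*Proof.* Choose $L'$ so that $\Omega=\{z:|t|\le L'\}$ has $p_w$-probability at least $0.9$. By (4), $p_w\le C_1p_y$ on $\Omega$ for each of the three points $y$.

(a) For a unit vector $\theta$, the variational formula for KL gives
$$\mathbb E_{p_y}\langle\theta,Z-\mu(y)\rangle^2\le4K(y)+2\log2 .$$
Take $y=\exp_w(\pm sh)$ and $\theta$ parallel to $a_\pm$. Now integrate
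$$|a_\pm|^2\le2\langle\theta,z-\mu(w)\rangle^2+2\langle\theta,z-\mu(y)\rangle^2$$
over $\Omega$ against $p_w$.

(b) Let $C_2^2=30C_1$, and take $c$ so small that $C_2\varepsilon\le1$. By Markov's inequality, the part of $\Omega$ where one of the three $|\ell_y|$ exceeds $C_2\varepsilon$ has $p_w$-probability at most $3C_1/C_2^2=0.1$. On the rest of $\Omega$, adding the two versions of (7) yields
$$\Big|\langle\zeta,a_++a_-\rangle-\tfrac12\big(|a_+|^2+|a_-|^2-2|h|^2\big)\Big|\le C_3\varepsilon .$$
For small $c$, Pinsker's inequality shows that this event has $\phi_w$-probability at least $0.7$. Under $\phi_w$, the expression inside the absolute value is Gaussian with standard deviation $|a_++a_-|$. An interval of Gaussian probability at least $0.7$ contains the mean and is at least one standard deviation long. This proves both bounds. ∎

For the rest of A.2, assume $D_X=o(s)$ and $D_Y=O(s^2)$. Equip $\mathcal T_L=\{(w,h)\in TM:|h|\le L\}$ with the measure $dw\,\gamma(dh)$, and define on it
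$$b_s=\frac{a_++a_-}{s},\qquad c_s=\frac{|a_+|^2+|a_-|^2-2|h|^2}{s}.$$

**Lemma 2.** *A subsequence of $u_s$ converges in $L^2$. Every such limit $u$ belongs to $\mathcal I_d$. Along the subsequence, on each $\mathcal T_L$:*

- *$b_s$ and $c_s$ are uniformly integrable;*
- *$b_s\to\nabla^2u(h,h)$ weakly in $L^1$;*
- *$a_+\to du(h)$ in $L^2$.*

*Proof.* By Liouville's theorem, $\int\bar K=o(s)$ and $\int\varepsilon^2=O(s^2)$. The bad set $\{\bar K+\varepsilon^2>c\}$ therefore has measure $o(s)$. By Lemma 1(a), the integral of $1+|a_\pm|^2$ over it is $o(s)$.

Off the bad set, Lemma 1(b) applies. So each of $b_s,c_s$ is the sum of a term bounded in $L^2$ and a term tending to zero in $L^1$. This gives uniform integrability. The same splitting, with
$$|a_+|^2-|h|^2=\tfrac s2\big(c_s+\langle b_s,a_+-a_-\rangle\big)$$
on the good set, shows that $|a_+|^2\to|h|^2$ in $L^1$.

*Compactness.* We use the averaging argument of Bourgain et al. (2001). Since $a_+\in L^2$, the map $\mu$ is square integrable on almost every ball of radius $s$, and hence on $M$. Choose smooth probability kernels $j_s(w,\cdot)$, supported in $B(w,s)$, with $j_s\le Cs^{-k}$ and $|\nabla_wj_s|\le Cs^{-k-1}$. Let $\bar u_s(w)=\int j_s(w,y)u_s(y)\,dy$.

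From $\|a_+\|_2=O(1)$ and $\int\nabla_wj_s\,dy=0$ we get $\|\bar u_s-u_s\|_2=O(s)$ and $\|d\bar u_s\|_2=O(1)$. The Poincaré and Rellich theorems give a subsequence with limit $u\in W^{1,2}$.

*Regularity.* View $u_s$ as a function on $\mathcal T_L$. Then
$$a_+=\frac{u_s\circ\varphi_s-u_s}{s},\qquad b_s=\frac{u_s\circ\varphi_s-2u_s+u_s\circ\varphi_{-s}}{s^2}.$$
Moving these difference quotients onto test functions shows that they converge as distributions to $du(h)$ and $\nabla^2u(h,h)$. By the splitting of $b_s$, the second limit lies in $L^2$ and is a weak $L^1$ limit. Hence $u\in W^{2,2}$.

*Isometry.* We have $a_+\circ\varphi_s-a_+=s\,b_s\circ\varphi_s$, so $\|a_+\circ\varphi_{is}-a_+\|_1\le Cis$. Averaging over $0\le i<j$ gives
$$\Big\|\frac{u_s\circ\varphi_{js}-u_s}{js}-a_+\Big\|_1\le Cjs .$$
Let $s\to0$ with $js\to\tau>0$. Then $\big\|\,|u\circ\varphi_\tau-u|/\tau-|h|\,\big\|_1\le C\tau$. Letting $\tau\to0$ gives $|du(h)|=|h|$ almost everywhere. Finally, $a_+\to du(h)$ weakly in $L^2$ and the norms converge, so the convergence is strong. ∎

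We now use the label $Y$ as the base point. Put $T=\exp_Y^{-1}(V)/s$ and $\zeta=Z-\mu(Y)$. Since $\int K\to0$, the law of $(Y,\zeta)$ converges in total variation to $dy\otimes\mathcal N(0,\mathbb I)$.

**Lemma 3.** *Along the subsequence, $T-du_Y^\top\zeta\to0$ in probability.*

*Proof.* Given $(X,Y)$, draw $h$ uniformly from the unit ball of $T_YM$. We have $\mathbb E\,\Phi(\ell_Y(Z))\le D_Y$. For fixed $L'$, Eq. (4) also gives
$$\mathbb E\big[\mathbf 1_{|T|\le L'}\,\Phi(\ell_{\exp_Ysh}(Z))\big]\le C\,\mathbb E\,R(\exp_Ysh)\le CD_Y .$$
As $T$ is tight, the left side of (7) tends to zero in probability. As $\zeta$ is tight and $a_+\to du(h)$, it follows that $\langle du_Y^\top\zeta-T,h\rangle\to0$ in probability. The claim follows because $h$ is conditionally uniform. ∎

**Proposition 1 – Proof.** It suffices to prove the second statement, since the first follows by passing to subsequences.

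*Localization.* Fix $L\ge1$ and $0<\delta<1$. Let $f\ge0$ be continuous, vanish beyond $\delta$, and satisfy $\int f(|t|)\gamma(dt)=1$. The variable $|T|=|H|$ is independent of $X$, and $\mathbb Ef(|T|)\to1$.

Suppose $|T|\le\delta$, and use the coordinates $y=\exp_Ysh$ with $|h|\le L$. Then $\kappa_s(V,y)\,dy$ equals $(1+O(s^2))e^{\langle T,h\rangle-|T|^2/2}\gamma(dh)$. Since $\Phi\ge0$, Eq. (6) gives
$$(1+o(1))\,e^{\delta(L+1)}D_Y\ \ge\ \mathbb E\Big[f(|T|)\int_{|h|\le L}\Phi(\ell_{\exp_Ysh}(Z))\,\gamma(dh)\Big].\tag{8}$$

*Test function.* Let $\eta:\mathcal T_L\to\mathbb R^d$ be bounded, measurable, even in $h$ and normal to the range of $du_w$, with $\int\eta(w,h)\gamma(dh)=0$ for each $w$. Let $\chi:[0,\infty)\to[0,1]$ be continuous with compact support. Set
$$\psi=\chi(|\zeta|)\,\langle\zeta,\eta(Y,h)\rangle .$$
The convex conjugate of $\Phi$ is $(1+r)\log(1+r)-r$, and $\psi$ is bounded. Hence, uniformly in $\ell\in\mathbb R$,
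$$\Phi(\ell)\ge s\psi\ell-\tfrac12s^2\psi^2-O(s^3).$$
Integration against $\psi$ removes all terms of (7) that are constant or odd in $h$. Therefore
$$\int\psi\,\ell_{\exp_Ysh}(Z)\,d\gamma=s\int\psi\,\big(\tfrac12\langle\zeta,b_s\rangle-\tfrac14c_s\big)\,d\gamma+O(s^2).$$
Define
$$m_s(w)=\mathbb E\big[f(|T|)\chi(|\zeta|)\,\zeta\mid Y=w\big],\qquad S_s(w)=\mathbb E\big[f(|T|)\chi(|\zeta|)\,\zeta\zeta^\top\mid Y=w\big].$$
Using $\chi^2\le\chi$, the right side of (8), divided by $s^2$, is at least
$$\int_{\mathcal T_L}\Big(\tfrac12\eta^\top S_sb_s-\tfrac14\langle\eta,m_s\rangle c_s-\tfrac12\eta^\top S_s\eta\Big)-o(1).\tag{9}$$

*Passage to the limit.* The functions $m_s$ and $S_s$ are uniformly bounded. By Lemma 3 and the convergence in total variation, they converge in $L^1(M)$ to the same expressions with $\zeta\sim\mathcal N(0,\mathbb I)$ and $T=du_w^\top\zeta$.

By symmetry, the limit of $m_s$ is zero. The limit of $S_s$ acts on the normal space as a scalar $\vartheta$, independent of $w$, and $\vartheta\to1$ as $\chi\uparrow1$. By Lemma 2, the expression (9) converges to
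$$\frac\vartheta2\int_{\mathcal T_L}\big(\langle\eta,\nabla^2u(h,h)\rangle-|\eta|^2\big).$$
Let $\chi\uparrow1$, and then $\delta\to0$. As $L$ varies, the admissible $\eta$ are dense among the even, centred, normal fields in $L^2(dw\,d\gamma)$. We may therefore take $\eta=\frac12(\nabla^2u(h,h)-\Delta u)$, which gives
$$\liminf\frac{D_Y}{s^2}\ge\frac18\iint|\nabla^2u(h,h)-\Delta u|^2\,\gamma(dh)\,dw=\frac14\mathcal B(u).\qquad∎$$

### A.3 From random encoders to invertible maps

We use two published results, both for $d\ge2$.

1. Every positive smooth probability density on $\mathbb R^d$ is carried to Lebesgue measure on $(0,1)^d$ by a smooth diffeomorphism. This is a special case of Greene and Shiohama (1979).
2. Let $U$ be uniform on the cube. Every coupling of two uniform variables on the cube is a weak limit of the laws of $(U,h_j(U))$, where the $h_j$ are smooth volume-preserving diffeomorphisms of the cube (Brenier and Gangbo, 2003).

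**Lemma 4.** *Let $\mu$ be bounded. Let $Z$ be any random vector that is conditionally independent of $Y$ given $X$, with finite entropy and finite second moment. Define $D_X,D_Y$ by (1). For every $\epsilon>0$ there is a smooth diffeomorphism $g$ such that the errors of $(g,\mu)$ are at most $D_X+\epsilon$ and $D_Y+\epsilon$.*

*Proof.* The functions $\log q(z)+|z|^2/2$ and $\log q(y|z)$ are Lipschitz in $z$, uniformly in $y$. Adding a little Gaussian noise to $Z$ does not decrease its entropy, and it changes the other terms arbitrarily little. So we may assume that $Z$ has a positive smooth density.

The two results above then give diffeomorphisms $g_j$ such that $g_j(X)$ has the law of $Z$ and $(X,g_j(X))$ converges in law to $(X,Z)$. This leaves $D_X$ unchanged. The error $D_Y$ depends on the coupling only through $\mathbb E\langle Z,\mathbb E[\mu(Y)|X]\rangle$. That term converges, because the marginals are fixed and both factors can be approximated in $L^2$ by bounded continuous functions. ∎

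### A.4 The matching construction

**Proposition 2 – Proof.** We construct a random encoder and means with $s\mu\to u$ in $L^2$ and
$$D_X+D_Y\le\big(\mathcal B(u)/4+o(1)\big)s^2.\tag{10}$$
Lemma 4 turns these into IB-INNs with the same property. Proposition 1 then shows that $D_Y$ alone accounts for the leading term, so that $D_X=o(s^2)$.

*Smoothing.* Keep the coordinates of $u$ that form a smooth embedding. Mollify the others at scale $\epsilon$, using a partition of unity and an even kernel in charts. Since $u$ is Lipschitz and in $W^{2,2}$, the result $m$ tends to $u$ in $W^{2,2}$ and satisfies
$$\|\nabla^jm\|_\infty\le C\epsilon^{1-j}\ \ (j=1,2,3),\qquad\|\nabla^3m\|_2\le C/\epsilon,\qquad\|dm-du\|_2=o(\epsilon).$$
For the last bound, the mollification error of a $W^{1,2}$ function is at most $C\epsilon$ times its norm. It is $O(\epsilon^2)$ for smooth functions, which are dense.

Choose $\epsilon=\Lambda s$, with $\Lambda\to\infty$ so slowly that $\epsilon\to0$ and $\|dm-du\|_2=o(s)$. The retained coordinates ensure $|m(y)-m(v)|\ge c\operatorname{dist}(y,v)$. So $G=dm^\top dm$ has eigenvalues bounded above and away from zero, and
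$$\int(\operatorname{tr}G-k-\log\det G)\le C\|G-\mathbb I\|_2^2=o(s^2).\tag{11}$$

*A tube around $m/s$.* Let $\Pi_v$ be the projection onto the normal space of $m$ at $v$. Following Federer's (1959) description of the reach, put
$$\rho(v)=\inf_{y\ne v}\frac{|m(y)-m(v)|^2}{4s\,|\Pi_v(m(y)-m(v))|}.$$
If $N$ is normal at $v$ and $|N|<\rho(v)$, then $m(v)/s$ is the unique point of $m(M)/s$ nearest to $m(v)/s+N$. The map $(v,N)\mapsto m(v)/s+N$ is therefore injective on this set. Its Jacobian is
$$s^{-k}\sqrt{\det G}\,\det(\mathbb I-A),\qquad A=s\,G^{-1/2}\langle N,\nabla^2m\rangle G^{-1/2}.$$
Letting $y\to v$ in the definition of $\rho$ shows that $\|A\|_{\rm op}\le1/2$.

Next we show that the tube is rarely thin. Suppose that $\rho(v)<r$, as witnessed by a point $y$. Then $\operatorname{dist}(v,y)\le Csr$. Taylor's formula on a shortest geodesic from $v$ to $y$ gives a point where $|\nabla^2m|\ge c/(sr)$. In particular, $\rho\ge c\Lambda$ everywhere.

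Since $|\nabla^3m|\le C/s^2$, the bound $|\nabla^2m|\ge c'/(sr)$ holds on a ball of radius $c's/r$ inside $B(v,C'sr)$. Integrating $\int_{B(v,C'sr)}|\nabla^2m|^2$ over $v$ yields
$$\Pr(\rho(V)<r)\,(sr)^{-2}(s/r)^k\le C(sr)^k .$$
Hence
$$\int e^{-\rho}\le Cs^2\int_{c\Lambda}^\infty r^{2k+2}e^{-r}\,dr=o(s^2).$$
Let $\omega(v)$ be the standard Gaussian measure of the normal ball of radius $\rho(v)$. Then $1-\omega\le Ce^{-\rho}$, so $\int\log\omega=o(s^2)$.

*The encoder.* Given $(X,Y)$, let $N$ be standard Gaussian on the normal space at $V$, conditioned on $|N|<\rho(V)$. Set
$$Z=m(V)/s+N,\qquad\mu=m/s+\tfrac s2\Delta m .$$
Then $s\mu\to u$ in $L^2$. Writing $\mathsf h$ for differential entropy,
$$D_X+D_Y=\mathbb E\log\kappa_s(V,Y)-\mathsf h(Z)+\tfrac d2\log2\pi+\tfrac12\mathbb E|Z-\mu(Y)|^2.\tag{12}$$
We evaluate the terms in turn. Abbreviate $\mathcal B=\mathcal B(u)$, $\mathcal H=\int|\Delta u|^2$ and $\nu=\log(\operatorname{vol}(M)/s^k)$. The truncation of $H$ causes only exponentially small errors.

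Firstly, Eq. (3) gives
$$\mathbb E\log\kappa_s(V,Y)=\nu-\tfrac k2\log(2\pi e)+\tfrac{s^2}6\bar S+o(s^2).\tag{13}$$

Secondly, $\mathbb E\operatorname{tr}A=0$ and $\mathbb E|A|^3\le Cs^2/\Lambda$. Also $\mathbb E\operatorname{tr}A^2\le(\mathcal B+o(1))s^2$, because $N$ has conditional covariance at most $\mathbb I$, $\nabla^2m\to\nabla^2u$ in $L^2$, and $G^{-1/2}\to\mathbb I$ boundedly in measure. Expanding $\log\det(\mathbb I-A)$ in the change of variables formula gives
$$\mathsf h(Z)\ge\nu+\tfrac12\int\log\det G+\tfrac12\mathbb E|N|^2+\tfrac{d-k}2\log2\pi-\tfrac{s^2}2\mathcal B-o(s^2).\tag{14}$$

Thirdly, let $x(t)=m(\exp_VtH)$. Since $N$ is conditionally centred and $(V,Y)$ is exchangeable,
$$\mathbb E|Z-\mu(Y)|^2=\mathbb E|N|^2+\mathbb E\Big|\frac{x(s)-x(0)}s-\frac s2\Delta m(V)\Big|^2 .$$
The process $x$ is stationary, by Liouville's theorem. Integrating $2(1-\cos\theta)\le\theta^2-\theta^4/12+\theta^6/360$ against its spectral measure gives
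$$\frac{\mathbb E|x(s)-x(0)|^2}{s^2}\le\mathbb E|x'|^2-\frac{s^2}{12}\mathbb E|x''|^2+\frac{s^4}{360}\mathbb E|x'''|^2=\int\operatorname{tr}G-\frac{s^2}{12}(2\mathcal B+\mathcal H)+o(s^2).$$
Here we used $\mathbb E|x'''|^2\le C/(\Lambda s)^2$. The same bound and Taylor's formula give $\mathbb E\langle x(s)-x(0),\Delta m(V)\rangle=\frac{s^2}2\mathcal H+o(s^2)$. Therefore
$$\mathbb E|Z-\mu(Y)|^2\le\mathbb E|N|^2+\int\operatorname{tr}G-s^2\big(\tfrac16\mathcal B+\tfrac13\mathcal H\big)+o(s^2).\tag{15}$$

Insert (13)–(15) into (12), and use (11):
$$D_X+D_Y\le s^2\big(\tfrac12\mathcal B-\tfrac1{12}\mathcal B-\tfrac16\mathcal H+\tfrac16\bar S\big)+o(s^2).$$
By (5), the bracket equals $\mathcal B/4$. This proves (10). ∎

### A.5 The optimal loss

**Proposition 3 – Proof.** Let $w:M\to\mathbb R^n$ be a smooth isometric embedding, and let $u\in\mathcal I_{d-n}$. For $0<\delta<1$, the map $(\sqrt{1-\delta^2}\,u,\delta w)$ satisfies the hypothesis of Proposition 2. Its energy is $(1-\delta^2)\mathcal B(u)+\delta^2\mathcal B(w)$. Since $\beta$ is bounded away from zero, letting $\delta\to0$ and optimizing over $u$ gives the upper bound.

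Near-minimizers thus have $D_Y=O(s^2)$ and $D_X=O(\beta s^2)=o(s)$. Proposition 1 gives the lower bound. ∎

**Proposition 4 – Proof.** We may take $d=2$, since further latent coordinates can be filled with independent standard Gaussians. Measure labels in units of $s$, so that the circle has length $P=2\pi/s$. Let $\mu$ parametrize a square of perimeter $P$ by arc length. Put $r_0=\sqrt{128\alpha\log(1/s)}$.

Let $r$ be the circular distance from $y$ to $v$. Then $r/2\le|\mu(y)-\mu(v)|\le r$, and the true posterior is proportional to $e^{-r^2/2}\mathbf 1_{r<P/4}$. Suppose that a model posterior is proportional to $e^{-U(y)/2}$, where
$$U=r^2\ \text{ for } r\le r_0,\qquad r^2/8\le U\le2r^2\ \text{ for all }y.\tag{16}$$
Its KL error is then
$$\tfrac12\mathbb E(U-r^2)+\log\frac{\int e^{-U/2}}{\int_{r<P/4}e^{-r^2/2}}\le Ce^{-r_0^2/16}=O(s^\alpha).$$

*Sides.* Suppose that $v$ is farther than $r_0$ from every corner. Put $Z=\mu(v)+\xi\mathbf n$, where $\mathbf n$ is the unit normal of the side and $\xi$ is standard Gaussian conditioned on $|\xi|\le r_0/8$. Let $U=|Z-\mu(y)|^2-\xi^2$.

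On the side containing $v$ we have $U=r^2$. Elsewhere $l=|\mu(y)-\mu(v)|\ge r_0/2$, and $|U-l^2|\le2l|\xi|\le l^2/2$. So (16) holds.

*Corners.* Suppose that $v$ is within $r_0$ of a corner. Place that corner at the origin of both label space and latent space, so that
$$\mu(y)=\big(\max(y,0),\max(-y,0)\big)\qquad\text{for }|y|\le P/4 .$$
For these $y$, the point $z=(v,-v)$ satisfies the exact identity
$$U:=|z-\mu(y)|^2-v^2=(y-v)^2 .$$
For the remaining $y\in[-P/2,P/2]$, we have $P/4\le|\mu(y)|\le|y|$ and $|z|=o(P)$. So (16) holds again for small $s$.

To obtain a density, put $Z=z+s^{\alpha+1}(\xi,\xi)$ with $\xi$ uniform on $[-1,1]$. This changes $\log q(y|Z)$ by $O(Ps^{\alpha+1})=O(s^\alpha)$. Altogether, $D_Y=O(s^\alpha)$.

*Density error.* For small $s$, the four side strips and the four corner pieces are disjoint. On a strip, the contribution of its own side to $q$ already gives
$$p_Z/q\le1+Ce^{-r_0^2/128}=1+O(s^\alpha).$$
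The corner pieces have total mass $8r_0/P$. On them, $p_Z\le Cs^{-\alpha-1}/P$ and $q\ge ce^{-Cr_0^2}/P$. Hence
$$D_X\le O(s^\alpha)+Csr_0\big(r_0^2+\log(1/s)\big)=O\big(s\log^{3/2}(1/s)\big).$$
Lemma 4 supplies the diffeomorphism. Taking $\alpha=3$ gives the statement about $\mathcal G$. ∎

### A.6 The examples

**Proposition 5 – Proof.** Equations (2) and (5) give the inequality of Reilly (1977),
$$\mathcal B(u)\ge k\lambda_1-\bar S .$$
Equality holds exactly when the centred coordinates of $u$ lie in the first eigenspace. Each $u_0$ in Table 1 is a smooth isometric embedding whose coordinates span that eigenspace. Hence $\mathcal B_d=\mathcal B(u_0)$ for $d\ge d_0$. The formula for $\mathcal G$ now follows from Propositions 1 and 2, as in the proof of Proposition 3.

Every centred minimizer has the form $Ou_0$ with $O$ linear. The quadratic form $Q(x)=|Ox|^2-|x|^2$ vanishes on all tangent vectors of $u_0(M)$. We show that $Q=0$. For the sphere and the torus this is immediate, since every ambient vector is tangent at some point.

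For $SO(3)$ the claim is a case of the rigidity theorem of do Carmo and Wallach (1971), and it can be checked directly. The tangent vectors are the products of a rotation and a skew matrix, that is, the matrices with singular values $(t,t,0)$. Fix orthogonal matrices $U_1,U_2$. The form $x\mapsto Q(U_1\operatorname{diag}(x)U_2)$ on $\mathbb R^3$ vanishes at all $e_i\pm e_j$ with $i\ne j$, so it vanishes identically. The singular value decomposition gives $Q=0$. Thus $O$ is an isometry.

Finally, models with $D_X+\beta D_Y=(1+o(1))\mathcal G$ satisfy $D_X=o(s)$ and $\limsup D_Y/s^2\le\mathcal B(u_0)/4$. By Proposition 1, $D_Y/s^2\to\mathcal B(u_0)/4$, and every subsequence of $u_s$ has a further subsequence converging to a centred minimizer. This proves the remaining claims. ∎
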